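# Global Convergence of the Steepest Descent Algorithm for Adaptive PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chatterjee, Kang, and Roychowdhury proved that a gradient recursion for adaptive principal component analysis (PCA) converges when its gains decrease at a prescribed rate, provided that the iterates return infinitely often to a compact part of the domain of attraction of the solution. They recommended computing the gains by exact line search instead, but gave no convergence theorem for that method. We prove one, with no recurrence hypothesis. For independent, identically distributed, nondegenerate samples with finite variance, all $p$ weight vectors converge to the principal eigenvectors, up to sign, with probability one. This holds from every initial matrix with nonzero columns. The algorithm needs one correction: a step that lands exactly on the zero vector is halved. After $k$ samples, the distance to the batch eigenvectors is of order $1/k$, and this order is sharp. Once the sample correlation matrix is accurate to a fixed tolerance, this distance is reached in logarithmically many steps, with an exponential tail bound.**

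***Index Terms*—Adaptive principal component analysis, exact line search, global convergence, saddle points.**

## I. Introduction

Adaptive PCA algorithms revise their estimates of the leading eigenvectors of a correlation matrix after every sample. Chatterjee, Kang, and Roychowdhury [2] derived several such algorithms from one family of quartic objective functions. Gradient descent on these functions gives a rule of Xu [14]. Their convergence theorem [2, Theorem 4] treats this rule with bounded observations and decreasing gains. It gives no rate, and it assumes that the iterates visit a compact subset of the domain of attraction of the solution infinitely often. Escape from saddle points is thus a hypothesis of the theorem.

The experiments in [2] favor the same recursion with gains found by exact line search, called the steepest descent algorithm. Its gains do not decrease, depend on the current sample, and can be arbitrarily large near a saddle point, so the stochastic approximation argument does not apply. Our aims are to 1) prove convergence for these gains; 2) prove escape from the saddle points; and 3) determine the rate.

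### A. Convergence Results for Gradient-Based PCA

The closest later work is that of Gao, Li, and Lu. For a fixed matrix, they study this recursion and a related one, and propose exact line search as an acceleration [5]. Their global theorem [4] concerns the related recursion with a small constant gain. It holds for almost every initial point in a bounded set and gives no rate. We follow them in treating the columns one at a time, each with its own energy function.

A second group of results concerns saddle points in general. Pemantle [11] uses noise in an unstable direction to exclude unstable limits under decreasing gains. Daneshmand *et al.* [3] obtain escape times from a similar condition, and our Assumption A3 is of this kind. Muşat and Boumal prove avoidance from almost every initial point for prescribed gains [8] and for a modified backtracking rule whose gain eventually becomes constant [9]. Qiu *et al.* [13] prove avoidance for stochastic recursions without a noise excitation condition. These works do not treat exact line search.

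A third group concerns Oja's algorithm. Monnez and Skiredj [7] prove convergence when the running correlation matrix is used. Pham, Rinaldo, and Sarkar [12] obtain nearly optimal rates by averaging, without knowledge of the eigenvalue gap and with less memory than is used here. Both rely on a gain schedule.

We know of no earlier global convergence proof for the adaptive steepest descent algorithm.

### B. Outline of the Study

Section II gives the objective function and the assumptions. Section III specifies the algorithm and shows why a correction at zero is needed. Section IV states the main results: a finite-time bound, convergence with probability one, and a matching lower bound on the error. The longer proofs are in the Appendix.

## II. Objective Function and Data Model

Let $n\ge2$, $p\le n$, and $W_k=[w_k^1\ \cdots\ w_k^p]\in\mathbb R^{n\times p}$. For column $i$, put

$$P_k=\sum_{j<i}w_k^jw_k^{jT},\qquad B_k=A_k-\tfrac12(P_kA_k+A_kP_k).$$

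The objective function [2, (13)], half its gradient, and half its Hessian are

$$J_k(w)=-2w^TB_kw+(w^TA_kw)\|w\|^2,\tag{1}$$

$$g_k(w)=-2B_kw+\|w\|^2A_kw+(w^TA_kw)w,\tag{2}$$

$$H_k(w)=-2B_k+\|w\|^2A_k+(w^TA_kw)I+2A_kww^T+2ww^TA_k.\tag{3}$$

For a forgetting factor $0<\beta\le1$, the observation matrices are

$$A_k=(1-\gamma_k)A_{k-1}+\gamma_kx_kx_k^T,\qquad 1/\gamma_k=1+\beta+\cdots+\beta^{k-1}.\tag{4}$$

These are positive multiples of the matrices in [2, (36)], and such multiples do not affect exact line search. For $\beta=1$, we have $\gamma_k=1/k$ and $A_k$ is the sample correlation matrix. In all cases $1/\gamma_k\le1/\gamma_{k+1}\le1/\gamma_k+1$.

*Assumption A1:* The samples $x_k$ are independent copies of a vector $x$ with $\mathbb E\|x\|^2<\infty$.

*Assumption A2:* The matrix $A=\mathbb E[xx^T]$ is positive definite, and its $p$ largest eigenvalues are simple.

Write $\lambda_1\ge\cdots\ge\lambda_n$ for the eigenvalues of $A$ and $\phi_1,\dots,\phi_n$ for orthonormal eigenvectors. The eigenvalues after $\lambda_p$ may be repeated.

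*Assumption A3:* For each $i\le p$ and each unit vector $v\perp\phi_i$, we have $\mathbb P\{(\phi_i^Tx)(v^Tx)\ne0\}>0$.

Every distribution with a density satisfies A3. Some such condition is needed for convergence from every initial point. For instance, if $x$ always lies on a coordinate axis, then each $A_k$ is diagonal, and a first column equal to a coordinate vector never moves.

## III. Steepest Descent Algorithm

### A. Choice of the Gain

All columns are updated simultaneously by

$$w_{k+1}^i=w_k^i-\alpha_k^i\,g_k(w_k^i).\tag{5}$$

Write $w=w_k^i$ and $g=g_k(w)$. If $g=0$, the column is unchanged. Otherwise $f(\alpha)=J_k(w-\alpha g)$ has $f'(0)<0$.

Moreover, $f(\alpha)\to\infty$, even for singular $A_k$. This is clear if $g^TA_kg>0$. If $A_kg=0$, then $f$ is quadratic with leading coefficient $(w^TA_kw)\|g\|^2$. This coefficient is positive, since $A_kw=0$ would make $f$ constant.

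We let $\alpha_k^i$ be either the first positive local minimizer of $f$ or a global minimizer on $[0,\infty)$. Both are roots of the cubic equation [2, (24)]. The choice may depend measurably on the samples seen so far.

### B. Zero Columns

A column equal to zero stays zero forever. We therefore add one rule: *if the step would give exactly $w_{k+1}^i=0$, halve the gain.* Algorithm (5) includes this rule from now on. The next result shows when it is used.

*Theorem 1:* Let A1 hold, let $x$ have a density, and let $W_k$ have nonzero columns. Given the past, the uncorrected step sends column $i$ to zero with probability one if

$$w_k^1,\dots,w_k^i\text{ are collinear},\qquad \sum_{j<i}\|w_k^j\|^2\ge1,\qquad \sum_{j\le i}\|w_k^j\|^2=2.\tag{6}$$

Otherwise it does so with probability zero.

*Proof:* See Appendix A. ■

The experiments in [2] start with all entries equal to $0.1$. For $n=100$ and $i=2$, this matrix satisfies (6), so the uncorrected algorithm fails with probability one.

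## IV. Convergence Analysis

Let $\phi_k^i$ be a unit eigenvector for the $i$th largest eigenvalue of $A_k$, with $\phi_i^T\phi_k^i\ge0$. Put $\operatorname{dist}(w,\pm v)=\min(\|w-v\|,\|w+v\|)$. The error relative to batch PCA on the same samples is

$$e_k=\max_{i\le p}\operatorname{dist}(w_{k+1}^i,\pm\phi_k^i).$$

### A. Landscape of the Limiting Objective Function

When $A_k=A$ and the earlier columns are correct, (1) becomes

$$J_*(w)=-2w^TBw+F(w),\qquad B=\sum_{r\ge i}\lambda_r\phi_r\phi_r^T,\qquad F(w)=(w^TAw)\|w\|^2.$$

Define $g_*$ and $H_*$ accordingly. With $s=\|w\|^2$ and $q=w^TAw$, the component $\phi_r^Tg_*(w)$ equals $(q+s\lambda_r)\phi_r^Tw$ for $r<i$ and $(q+(s-2)\lambda_r)\phi_r^Tw$ for $r\ge i$. Hence the critical points form the sets

$$S_0=\{0\},\qquad S_\lambda=\{v:Av=\lambda v,\ \|v\|=1\},\quad\lambda\in\{\lambda_i,\dots,\lambda_n\},$$

and $J_*=-\lambda$ on $S_\lambda$. The minimizers are $\pm\phi_i$. As computed in [2], $H_*(\phi_i)$ has the positive eigenvalues $\lambda_i+\lambda_r$ for $r<i$, $4\lambda_i$, and $\lambda_i-\lambda_r$ for $r>i$.

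The origin needs separate treatment. Its Hessian is singular for $i>1$, and it is a critical point for every $A_k$, so the sampling noise vanishes there.

### B. Finite-Time Behavior of Algorithm (5)

*Theorem 2:* Let A1–A3 hold. There are constants $\delta>0$, $0<\theta<1$, and $K$, depending only on $p$ and the distribution of $x$, with the following property. Let $\gamma_m\le\delta$, and start (4) and (5) at time $m$ from any nonnegative definite $A_{m-1}$ and any $W_m$ with nonzero columns. Put

$$\sigma=\inf\{k\ge m:\|A_k-A\|>\delta\},\qquad \Lambda=\log(2+\|W_m\|)+\log(1/\gamma_m).$$

Then, for each integer $T\ge K\Lambda$, with probability at least $1-e^{-T/K}$,

$$e_k\le K\gamma_k\sum_{j=m}^k\theta^{k-j}(1+\|x_j\|^2)\qquad\text{whenever }m+T\le k<\sigma.\tag{7}$$

*Proof:* See Appendices B–D. ■

The bound is uniform over initial columns that lie at saddle points, coincide with one another, or are arbitrarily short. Since the state at time $m$ is arbitrary, it also applies after an abrupt change of distribution, with $A$ the new correlation matrix.

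### C. Convergence with Probability One

*Theorem 3:* Let A1–A3 hold, let $\beta=1$, and let $W_1$ be any matrix with nonzero columns.

1) With probability one, $\operatorname{dist}(w_k^i,\pm\phi_i)\to0$ for every $i\le p$. If the first local minimizer is always used, then $W_k$ converges to one of the matrices $[\pm\phi_1\ \cdots\ \pm\phi_p]$.

2) The sequence $ke_k$ is bounded in probability. If $x$ is bounded, it is bounded with probability one.

3) If $\mathbb E\|x\|^4<\infty$ and signs are chosen so that $\phi_i^Tw_k^i\ge0$, then $\sqrt k(w_k^i-\phi_i)$ has the same normal limit as $\sqrt k(\phi_k^i-\phi_i)$. For zero-mean Gaussian data, its covariance is Anderson's [1] matrix

$$\sum_{r\ne i}\frac{\lambda_i\lambda_r}{(\lambda_i-\lambda_r)^2}\phi_r\phi_r^T.$$

*Proof:* For each $m\ge1/\delta$, apply Theorem 2 conditionally on $x_1,\dots,x_{m-1}$. Almost surely, (7) holds for some finite $T$. By the strong law of large numbers, $A_k\to A$, so almost surely $\sigma=\infty$ for some $m$. Hence, almost surely, for all large $k$,

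$$ke_k\le K\sum_{j=1}^k\theta^{k-j}(1+\|x_j\|^2).$$

The right side has bounded expectation and is bounded when $x$ is. This proves 2). Since $\|x_k\|^2/k\to0$ almost surely, we also get $e_k\to0$, which gives convergence up to sign.

With the first local minimizer, $J_k$ is nonincreasing along the segment from $w_k^i$ to $w_{k+1}^i$. The coefficients of $J_k$ tend to those of $J_*$, and $J_k(w_k^i)\to\min J_*$. The whole segment therefore eventually lies in a small neighborhood of $\{\pm\phi_i\}$, and the sign stops changing.

Finally, $\sqrt k\,e_k\to0$ in probability. Part 3) follows from the central limit theorem for $A_k$ and the differentiability of simple eigenvectors. ■

The uncorrected algorithm agrees with (5) until it produces a zero column. Thus, with probability one, it converges up to sign *if and only if* it never produces an exactly zero column.

The order $1/k$ cannot be improved in general.

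*Theorem 4:* In the setting of Theorem 3, suppose that $n\ge3$, that $\lambda_1,\lambda_2,\lambda_3$ are simple, and that $x$ has a density. Then

$$\lim_{t\downarrow0}\ \limsup_{k\to\infty}\mathbb P\{ke_k\le t\}=0.$$

*Proof:* See Appendix E. ■

## V. Concluding Remarks

Theorem 3 reaches the conclusion of [2, Theorem 4] for the accelerated algorithm, with no gain schedule, no bound on the observations, and no recurrence hypothesis. The error of the recursion, of order $1/k$, is negligible beside the sampling error of order $1/\sqrt k$.

The results concern the data model (4) with independent samples, which requires storing an $n\times n$ matrix. They do not cover every observation sequence allowed in [2], and we have not tracked the dependence of the constants on $n$ or on the eigenvalue gaps. The conjugate direction and Newton–Raphson algorithms of [2] are not treated.

## Appendix

### A. Proof of Theorem 1

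Condition on the past, and write $w=w_k^i$, $P=P_k$, and $s=\|w\|^2$. A step to zero requires $g_k(w)\in\mathbb Rw$. This is a polynomial condition on $x_k$, so if it has positive probability, it holds identically. Its quadratic part then gives, for all $x$,

$$x\,x^T\big((s-2)w+Pw\big)+(x^Tw)Px\in\mathbb Rw.$$

Taking $x\perp w$ shows that $Pw=\mu w$ for some $\mu$. Taking general $x$ then shows that $P=(2-s-\mu)I$ on $w^\perp$.

With $q=w^TA_kw$, which is almost surely positive, we have $J_k(tw)=q\big(st^4-2(1-\mu)t^2\big)$. A local minimum at $t=0$ requires $\mu\ge1$. Since $P$ has rank less than $n$, it follows that $s+\mu=2$ and $P=\mu ww^T/s$. This is (6).

Conversely, (6) gives $g_k(w)=q(1+\mu/s)w$, and $t=0$ is the only local minimizer of $J_k(tw)$. ■

### B. Deterministic Estimates

We fix a column $i$ and write $w_k=w_k^i$. We use a small radius $\rho$ and a tolerance $\delta\le\rho^2$, chosen sufficiently small after $\rho$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $p$ and the distribution of $x$. They do not depend on $\rho$ or $\delta$, whereas $K$ may. Let $N_\lambda$ be the closed $\rho$-neighborhood of $S_\lambda$, and put $X_k=1+\|x_k\|^2$.

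Simple eigenvectors depend smoothly on the matrix. Thus, for $j\le p$, we have $\|\phi_k^j-\phi_j\|\le C\delta$ when $m\le k<\sigma$. For $m<k<\sigma$, we also have $\|A_k-A_{k-1}\|\le C\gamma_kX_k$, and first-order perturbation theory gives

$$\phi_k^j-\phi_{k-1}^j=\gamma_k\sum_{r\ne j}\frac{(\phi_r^Tx_k)(\phi_j^Tx_k)}{\lambda_j-\lambda_r}\phi_r+O(\delta\gamma_kX_k).\tag{8}$$

The error in the earlier columns is

$$\varepsilon_k=\sum_{j<i}\operatorname{dist}(w_k^j,\pm\phi_k^j).$$

Call time $k$ *calm* for column $i$ if $m\le k<\sigma$ and $\varepsilon_k\le a_i\delta$. The constants $a_i$ are fixed inductively in Appendix D and depend only on $A$. At calm times, $\|B_k-B\|\le C\delta$.

*Lemma 1:* Let $g=g_k(w_k)\ne0$ and $d=-g/\|g\|$. Then $d^TH_k(w_{k+1})d\ge0$. Suppose also that $d^TH_k(w_k+td)d\le M$ for $0\le t\le t_0$, where $M>0$ and $Mt_0\le\|g\|$. Then

$$\|w_{k+1}-w_k\|\ge t_0/2,\qquad J_k(w_{k+1})\le J_k(w_k)-t_0\|g\|/2.$$

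*Proof:* For a full step, the first claim is the second-order condition for a local minimum. On $[0,t_0]$, the derivative of $J_k(w_k+td)$ is at most $-2\|g\|+2Mt$. A full step therefore has length at least $t_0$ and lowers $J_k$ by at least $t_0\|g\|$.

If the step is halved, then $J_k(tw_k)=bt^2+b't^4$ with $b,b'\ge0$. This function is convex, and the half step achieves at least three quarters of the full decrease. ■

For $m\le k<\sigma$, take $M=C(1+\|w_k\|^2)$ and $t_0=\|g\|/M\le1+\|w_k\|$. This gives

$$\alpha_k^i\ge\frac{c}{1+\|w_k\|^2},\qquad J_k(w_{k+1})\le J_k(w_k)-\frac{c\|g_k(w_k)\|^2}{1+\|w_k\|^2}.\tag{9}$$

When $g=0$, we may assign $\alpha_k^i$ any value satisfying (9).

*Lemma 2:* $\|W_k\|\le C(1+\|W_m\|)$ for $m\le k\le\sigma$.

*Proof:* Suppose that the earlier columns are bounded by $R\ge1$. Then

$$|J_k(w)-F(w)|\le\delta\|w\|^4+CR^2\|w\|^2.$$

Since the step does not increase $J_k$, we get $\|w_{k+1}\|\le C(\|w_k\|+R)$.

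If $\|w_k\|\ge LR$ with $L$ large, then $w_k^Tg_k(w_k)\ge c\|w_k\|^4$, and $\|H_k\|\le C\|w_k\|^2$ on the ball of radius $2\|w_k\|$. Lemma 1 with $t_0=c\|w_k\|$ shows that $J_k$ falls by at least $c\|w_k\|^4$, with $c$ independent of $L$. For large $L$ and small $\delta$, this implies $F(w_{k+1})\le F(w_k)$.

In all cases, therefore, $F(w_{k+1})\le\max(F(w_k),CR^4)$. Induction on $i$ completes the proof. ■

*Lemma 3:* During an interval of calm times, $w_k$ enters some $N_\lambda$ within $K\Lambda$ steps, unless the interval ends first. After that entry, the interval contains at most $K$ times $k$ for which $w_k$ and $w_{k+1}$ do not lie in a common $N_\lambda$.

*Proof:* The function $U=J_*+\lambda_i+1\ge1$ is comparable to $1+\|w\|^4$. At calm times, $|J_k-J_*|\le C\delta U$ and $\|g_k-g_*\|\le C\delta(1+\|w\|^3)$. Hence (9) gives

$$\log U(w_{k+1})\le\log U(w_k)+C\delta-h(w_k),\qquad h(w)=\frac{c\|g_*(w)\|^2}{1+\|w\|^6}.\tag{10}$$

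The function $h$ is bounded away from zero outside any neighborhood of the critical set, because $w^Tg_*(w)\ge c\|w\|^4$ for large $w$.

The function $\log U$ has at most $n+1$ critical values. Let $b>0$ be smaller than their least gap and smaller than the infimum of $h$ outside $\bigcup N_\lambda$. Put $\eta=b/(16(n+1))$. Define $\Psi(w)$ as the length of the part of $[0,\log U(w)]$ that is farther than $2\eta$ from all these values. The omitted length is at most $b/4$.

For small $\delta$, the sequence $\Psi(w_k)$ is nonincreasing. Indeed, if $\log U(w_k)$ is within $\eta$ of a critical value, an increase of at most $C\delta\le\eta$ leaves $\Psi$ unchanged. Otherwise $h(w_k)$ has a positive lower bound depending on $\eta$, and $\log U$ decreases.

Each step from outside $\bigcup N_\lambda$ lowers $\Psi$ by at least $b-C\delta-b/4\ge b/2$. Initially $\Psi\le C\Lambda$ by Lemma 2, and after the first entry $\Psi\le C$. This bounds the entry time and the number of later times spent outside.

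Finally, for small $\rho$, the function $\Psi$ maps different $N_\lambda$ into disjoint intervals. There are thus at most $n$ direct moves between them. ■

Let $D(w,v)$ be the distance from $w$ to $\{\pm v\}$ in the norm defined by $H_*(\phi_i)$. It is comparable to $\operatorname{dist}(w,\pm v)$ and satisfies the triangle inequality.

*Lemma 4:* There are $r_0>0$ and $\theta_0<1$, depending only on $A$, such that at calm times with $\operatorname{dist}(w_k,\pm\phi_i)\le r_0$,

$$D(w_{k+1},\phi_k^i)\le\theta_0D(w_k,\phi_k^i)+C\varepsilon_k.$$

*Proof:* The function $J_k$ is even and is uniformly strongly convex near $\phi_i$. Also $\|g_k(\phi_k^i)\|\le C\varepsilon_k$, since this gradient vanishes when $\varepsilon_k=0$. Thus $J_k$ has a local minimizer $y$ with $\|y-\phi_k^i\|\le C\varepsilon_k$.

Take $\delta\le r_0^2$. By (10), $w_{k+1}$ lies within $Cr_0$ of $\pm\phi_i$. At both $w=w_k$ and $w=w_{k+1}$, Taylor's formula gives

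$$J_k(w)-J_k(y)=(1+O(r_0))D(w,y)^2.$$

Since $\|g_k(w_k)\|\ge cD(w_k,y)$, (9) yields $D(w_{k+1},y)^2\le(1-c+O(r_0))D(w_k,y)^2$. Choose $r_0$ small and apply the triangle inequality. ■

*Lemma 5:* Let $k$ be calm and $w_k,w_{k+1}\in N_0$. Put $Q_k=I-\sum_{j<i}\phi_k^j\phi_k^{jT}$, $g=g_k(w_k)$, and $s=\|w_k\|^2$. Then

$$\|Q_kg\|\le C\rho\|g\|,\qquad \|g\|+\|Q_kw_k\|\le C(s+\varepsilon_k)\|w_k\|.\tag{11}$$

If also $k+1$ is calm and $w_{k+2}\in N_0$, then

$$\sqrt{F(w_{k+1})}\le\theta_0\sqrt{F(w_k)}+C\omega,\qquad \omega=\varepsilon_k+\varepsilon_{k+1}+\|A_{k+1}-A_k\|,\tag{12}$$

where $\theta_0<1$ depends only on $A$.

*Proof:* We have $B_k=Q_kA_k+O(\varepsilon_k)$ and $Q_kA_k\succeq cQ_k$. If $g\ne0$, then Lemma 1 and (3) give

$$0\le d^TH_k(w_{k+1})d\le-c\|Q_kd\|^2+C\rho^2.$$

This proves the first inequality in (11), which is trivial for $g=0$. It implies $\|g\|\le2\|(I-Q_k)g\|$. The second inequality then follows from

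$$g=-2Q_kA_kw_k+O\big((s+\varepsilon_k)\|w_k\|\big).$$

For (12), note that $\omega\le C\delta$ and $\|Q_{k+1}-Q_k\|\le C\omega$. Applying (11) at both times gives $\|Q_kw\|\le C(\|w\|^2+\omega)\|w\|$ for $w\in\{w_k,w_{k+1}\}$. At these two points, therefore,

$$|J_k(w)-F(w)|\le C\big(\rho^2\|w\|^4+\omega\|w\|^2\big).\tag{13}$$

Suppose that $s\ge L\omega$ for a large constant $L$. Then $w_k^Tg=J_k(w_k)+(w_k^TA_kw_k)s\ge cs^2$. Since $Q_kA_k\succeq0$, we have $H_k\preceq CsI$ on the ball of radius $2\sqrt s$. Lemma 1 with $t_0=c\sqrt s$ shows that $J_k$ falls by at least $cs^2$.

If $s<L\omega$, we use only that $J_k$ does not increase. In either case,

$$J_k(w_{k+1})\le J_k(w_k)-cs^2+C\omega^2.$$

Insert (13), and bound each term $C\omega\|w\|^2$ by a small multiple of $\|w\|^4$ plus $C\omega^2$. For small $\rho$, we obtain $F(w_{k+1})\le\theta_0^2F(w_k)+C\omega^2$. ■

### C. Escape from the Saddle Points

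Use one $\theta_0$ for Lemmas 4 and 5 and for all columns. Fix $\theta_0<\theta_1<\theta<1$, and put

$$Y_k=\sum_{j=m}^k\theta^{k-j}X_j.$$

Then $1\le X_k\le Y_k$ and $\mathbb EY_k\le C$. We also have $Y_j\le\theta^{j-k}Y_k$ for $j\le k$, and $\theta_0\gamma_{k-1}/\gamma_k\le\theta_0(1+\delta)\le\theta_1$ for $k>m$. Summing a geometric series gives, for $l\ge m$ and nonnegative $y_j$,

$$y_j\le\theta_0y_{j-1}+C\gamma_jY_j\ \ (l<j\le k)\quad\Longrightarrow\quad \frac{y_k}{\gamma_k}\le\theta_1^{k-l}\frac{y_l}{\gamma_l}+CY_k.\tag{14}$$

Call time $k$ *regular* for column $i$ if it is calm and $\varepsilon_k\le b_i\gamma_kY_k$. The constants $b_i$ are fixed in Appendix D and do not depend on $\rho$ or $\delta$.

Let $\mathcal F_k$ be generated by the samples up to time $k$, so that $W_k$ is $\mathcal F_{k-1}$-measurable. By A3 and compactness, there is $c_0>0$ such that, for all unit $v\perp\phi_i$,

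$$\mathbb E[(\phi_i^Tx)(v^Tx)]=0,\qquad \mathbb E|(\phi_i^Tx)(v^Tx)|\ge c_0.\tag{15}$$

*Lemma 6:* Fix $l\ge m$ and a critical set $S_\lambda$ with $0\le\lambda<\lambda_i$. Let $G_k$ be the event that every $j\in[l,k]$ is regular and satisfies $w_j,w_{j+1}\in N_\lambda$. Then, for integers $t\ge0$,

$$\mathbb P(G_{l+t})\le C\gamma_{l+t}^{-C}e^{-ct}.$$

*Proof:* The events $G_k$ are decreasing, and $G_k\in\mathcal F_k$. In both cases below we use the geometric drift method [10].

*Case 1: $\lambda>0$.* We first show that a step amplifies the component along the desired eigenvector, however large the gain is. For one vector and a fixed matrix, this kind of argument goes back to Hestenes and Karush [6].

Work on $G_k$ with $k>l$. Put $u_k=\phi_k^{iT}w_{k+1}$ and $\tilde u=\phi_k^{iT}w_k$, and let $\hat\lambda$ be the $i$th eigenvalue of $A_k$. By (2) and (5),

$$u_k=\tilde u+\alpha_k^i(\mu\tilde u-r),$$

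where

$$\mu=(2-\|w_k\|^2)\hat\lambda-w_k^TA_kw_k,\qquad r=\sum_{j<i}(\phi_k^{iT}w_k^j)\big(w_k^{jT}A_kw_k+\hat\lambda\,w_k^{jT}w_k\big).$$

Here $\mu=\lambda_i-\lambda+O(\rho)\ge c$. In each term of $r$, the first factor is at most $\varepsilon_k$ in absolute value. The second is $O(\rho)$, since $S_\lambda\perp\phi_j$. Thus $|r|\le C\rho\gamma_kY_k$.

If $|\tilde u|\ge2|r|/\mu$, then $|u_k|\ge(1+\alpha_k^i\mu/2)|\tilde u|$. Since $\alpha_k^i\ge c$ by (9), there is a constant $a>1$ such that, whatever the size of $\tilde u$,

$$|u_k|\ge a|\tilde u|-C\rho\gamma_kY_k.$$

Let $v$ be the point of $S_\lambda$ nearest to $w_k$, which is $\mathcal F_{k-1}$-measurable. By (8),

$$\tilde u=u_{k-1}+\gamma_k\xi_k+O(\rho\gamma_kX_k),\qquad \xi_k=\frac{(\phi_i^Tx_k)(v^Tx_k)}{\lambda_i-\lambda}.$$

Put $z_k=|u_k|/\gamma_{k+1}$ and $\zeta_k=a|u_{k-1}/\gamma_k+\xi_k|$. Then $z_k\ge\zeta_k-C\rho Y_k$ on $G_k$. The variable $\zeta_k$ is defined on all of $G_{k-1}$, and there (15) gives

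$$\mathbb E[\zeta_k\mid\mathcal F_{k-1}]\ge a\max(z_{k-1},\,c-z_{k-1})\ge z_{k-1}+2c_1(1+z_{k-1})$$

for some constant $c_1>0$.

Set $\kappa=c_1/(2\mathbb EX_k)$ and $Z_k=z_k-\kappa Y_k$. Take $\rho$ so small that the coefficient $C\rho$ above is at most $\kappa(1-\theta)/2$. Since $Y_k=\theta Y_{k-1}+X_k$, we obtain on $G_k$

$$\begin{aligned}Z_k&\ge Z_{k-1}+c_1(1+z_{k-1})+\tfrac12\kappa(1-\theta)Y_{k-1}+\Delta_k\\&\ge Z_{k-1}+c_2(1+|Z_{k-1}|)+\Delta_k,\end{aligned}\tag{16}$$

where $0<c_2\le1$ and

$$\Delta_k=\zeta_k-\mathbb E[\zeta_k\mid\mathcal F_{k-1}]-2\kappa(X_k-\mathbb EX_k).$$

On $G_{k-1}$, the variable $\Delta_k$ has conditional mean zero, and $|\Delta_k|\le CX_k$.

For $L\ge1$, consider the decreasing function $V(Z)=\exp\big(-\tfrac12\operatorname{arsinh}(Z/L)\big)$. It satisfies

$$V(Z+h)\le(1+|h|/L)V(Z),\qquad |V'|\le V/(2L),\qquad |V''|\le V/L^2.$$

The first bound uses $|\operatorname{arsinh}(y+t)-\operatorname{arsinh}y|\le2\operatorname{arsinh}(|t|/2)$. Together, these bounds give

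$$V(Z+h)\le V(Z)+hV'(Z)+2V(Z)\min(|h|/L,\,h^2/L^2).\tag{17}$$

On the interval from $Z$ to $Z+c_2(1+|Z|)$, the derivative of $\operatorname{arsinh}(\cdot/L)$ is at least $1/(2L(1+|Z|))$. Hence

$$V\big(Z+c_2(1+|Z|)\big)\le e^{-c_2/(4L)}V(Z).\tag{18}$$

By dominated convergence, we can fix $L$ with $\mathbb E\min(CX_k,C^2X_k^2/L)\le c_2/16$. Then (16)–(18) yield

$$\mathbb E[V(Z_k)1_{G_k}]\le e^{-c_2/(8L)}\,\mathbb E[V(Z_{k-1})1_{G_{k-1}}].$$

At the start, $V(Z_l)\le1+\kappa Y_l$, which has bounded expectation. On $G_k$ we have $Z_k\le C/\gamma_k$, so $V(Z_k)\ge c\gamma_k$. The bound follows.

*Case 2: $\lambda=0$.* By (11), the column can remain near zero only if its gradient is almost orthogonal to $\phi_i$. We show that one new sample destroys this with probability bounded below.

Put $l_1=l+\lceil C\log(1/\gamma_l)\rceil$. For $k\ge l_1$, (12) and (14) give $\|w_k\|^2\le C\gamma_kY_k$ on $G_k$. Let $\hat w=w_k/\|w_k\|$, which is defined because no column is ever zero. Since $Q_k\phi_i=\phi_i+O(\delta)$, (11) gives on $G_k$

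$$|\phi_i^Tg_k(w_k)|\le C\rho\gamma_kY_k\|w_k\|,\qquad \|Q_k\hat w\|\le C\rho^2.\tag{19}$$

The gradient is linear in $A_k$. Inserting (4) into (2) therefore gives

$$\frac{\phi_i^Tg_k(w_k)}{\gamma_k\|w_k\|}=b+(\phi_i^Tx_k)\,x_k^T(P_k-2I)\hat w+(\phi_i^TP_kx_k)(x_k^T\hat w)+O(\rho^2X_k),$$

where $b$ is $\mathcal F_{k-1}$-measurable. Let $v$ be a unit vector orthogonal to $\phi_i$ and nearest to $\hat w$, also chosen $\mathcal F_{k-1}$-measurably. On $G_k$ we have $P_k\hat w=\hat w+O(\rho^2)$, $P_k\phi_i=O(\delta)$, and $v=\hat w+O(\rho^2)$. With $\xi=(\phi_i^Tx_k)(v^Tx_k)$, (19) now implies

$$|b-\xi|\le C\rho Y_k\qquad\text{on }G_k.\tag{20}$$

Choose $R$ with $\mathbb E[X_k1_{X_k>R}]\le c_0/8$. By (15), the positive and negative parts of $\xi$ each have conditional mean at least $c_0/2$. Since $|\xi|\le X_k$, each of the events

$$\{\xi\ge c_0/4,\ X_k\le R\},\qquad\{\xi\le-c_0/4,\ X_k\le R\}$$

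has conditional probability at least $\pi_0=c_0/(8R)$. On one of them, determined by the sign of $b$, we have $|b-\xi|\ge c_0/4$.

Put $y=2\mathbb EX_k/(1-\theta)$, and take $\rho$ so small that $C\rho(y+R)<c_0/4$ in (20). Then $\mathbb P(G_k\mid\mathcal F_{k-1})\le1-\pi_0$ whenever $Y_{k-1}\le y$. With $M=2\mathbb EX_k/\pi_0$, it follows that on $G_{k-1}$, for $k>l_1$,

$$\mathbb E[(Y_k+M)1_{G_k}\mid\mathcal F_{k-1}]\le\begin{cases}\theta Y_{k-1}+(1-\pi_0/2)M,&Y_{k-1}\le y,\\[2pt] \tfrac12(1+\theta)Y_{k-1}+M,&Y_{k-1}>y.\end{cases}$$

Both expressions are at most $(1-c)(Y_{k-1}+M)$. Since $\mathbb EY_{l_1}\le C$, we get $\mathbb P(G_k)\le Ce^{-c(k-l_1)}$. This is trivial for $k\le l_1$, and it gives the stated bound. ■

### D. Proof of Theorem 2

Put $N=4\lfloor T/(4p)\rfloor$ and $m_i=m+(i-1)N$. For $1\le i\le p+1$, let $\Omega_i$ be the event that all times in $[m_i,\sigma)$ are regular for column $i$. This makes sense for $i=p+1$, since regularity involves only the earlier columns. The event $\Omega_1$ is certain, with $a_1=b_1=1$.

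Work on $\Omega_i$ with $i\le p$. We may assume $\sigma>m_{i+1}$, since otherwise $\Omega_{i+1}$ holds trivially.

*Reaching the minimum.* By Lemma 3, column $i$ enters some $N_\lambda$ by time $m_i+N/4$. Divide $[m_i+N/4,\,m_i+N/2)$ in advance into nearly equal windows, one more in number than the bound on exceptional times in Lemma 3. Each window has length at least $N/K$, and throughout at least one of them the column stays in a single $N_\lambda$.

Apply Lemma 6 to every window and every $\lambda<\lambda_i$. Outside an event of probability at most

$$K(1/\gamma_m+pN)^Ce^{-N/K},\tag{21}$$

the column lies in $N_{\lambda_i}$ at some time $k_1\le m_i+N/2$.

*Staying near the minimum.* As long as the column is within $r_0$ of $\pm\phi_i$, Lemma 4 gives $D(w_{k+1},\phi_i)\le\theta_0D(w_k,\phi_i)+C\delta$. For small $\rho$, induction shows that it stays within $r_0$ until time $\sigma$, and that

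$$D(w_k,\phi_i)\le C\rho\,\theta_0^{k-k_1}+C\delta.$$

For $N\ge K$ and $m_{i+1}\le k<\sigma$, it follows that $\operatorname{dist}(w_k,\pm\phi_k^i)\le C\delta$. This constant depends only on $A$ and $a_i$, and it defines $a_{i+1}$.

*Tracking the batch eigenvector.* Put $y_k=D(w_{k+1},\phi_k^i)$. Lemma 4, (8), and regularity give

$$y_k\le\theta_0y_{k-1}+C\gamma_kY_k\qquad(k_1<k<\sigma).$$

For $N\ge K\Lambda$, we have $\theta_1^{N/2-1}(1/\gamma_m+pN)\le1$. Hence (14) yields

$$y_k\le C\gamma_kY_k\qquad(m_{i+1}-1\le k<\sigma).\tag{22}$$

Using (8) once more, $\operatorname{dist}(w_k,\pm\phi_k^i)\le C\gamma_kY_k$ for $m_{i+1}\le k<\sigma$. This defines $b_{i+1}$ independently of $\rho$ and $\delta$, and $\Omega_{i+1}$ holds.

The constants can thus be chosen in the following order: first $r_0$, $\theta_0$, and the $a_i$; then $\theta_1$, $\theta$, and the $b_i$; then $\rho$, $\delta$, and $K$.

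Sum (21) over $i\le p$. After enlarging $K$, the total is at most $e^{-T/K}$ for $T\ge K\Lambda$. Outside these exceptional events, (22) holds for every column, which gives (7). ■

### E. Proof of Theorem 4

Write $w_k=w_k^1$. By (2), for $r=2,3$,

$$\phi_k^{rT}w_{k+1}=(1-\alpha_k^1\mu_r)\,\phi_k^{rT}w_k,\qquad \mu_r=w_k^TA_kw_k+(\|w_k\|^2-2)\lambda_r(A_k).$$

By Theorem 3, $\mu_r\to\lambda_1-\lambda_r$ almost surely. When $0<\mu_2<\mu_3$, every real $\alpha$ satisfies

$$\max_{r=2,3}|1-\alpha\mu_r|\ge\frac{\mu_3-\mu_2}{\mu_3+\mu_2}.$$

Since $e_k\ge|\phi_k^{rT}w_{k+1}|$, we eventually have $ke_k\ge c\min_{r=2,3}|k\phi_k^{rT}w_k|$.

The expansion (8) applies to the simple eigenvalues $\lambda_2$ and $\lambda_3$. Together with $A_k\to A$ and Theorem 3, it gives

$$k\phi_k^{rT}w_k=k\phi_{k-1}^{rT}w_k\pm\frac{(\phi_1^Tx_k)(\phi_r^Tx_k)}{\lambda_r-\lambda_1}+o_{\mathbb P}(1).$$

The first term and the sign are determined by the past. The fraction is independent of the past and has a fixed distribution without atoms. Its probability of lying in an interval of length $t$ therefore tends to zero with $t$, uniformly over the position of the interval. A union bound over $r=2,3$ completes the proof. ■
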